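# A Short Proof of the Semismoothness Theorem for Circular Cone Functions

Claude

*Autonomous unpublished manuscript*

Let $\mathcal L_\theta$ be a circular cone in $\mathbb R^n$, where $n\ge2$ and $0<\theta<\pi/2$. A function $f:\mathbb R\to\mathbb R$ induces a mapping $f^{\mathcal L_\theta}$ through the spectral decomposition associated with this cone. Zhou and Chen proved that $\rho$-order semismoothness of $f$ at the spectral values of $z$ gives $\min\{1,\rho\}$-order semismoothness of $f^{\mathcal L_\theta}$ at $z$. They also proved that no order is lost in the reverse direction, or when $z$ lies on the axis. We give a short, self-contained proof of this theorem for all $\rho>0$. It rests on one identity, obtained by subtracting a secant from $f$. The same identity yields their results on Hölder continuity and Hadamard directional differentiability and, for locally Lipschitz $f$, their formula for the $B$-subdifferential.

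## 1. Introduction

Fix $n\ge2$ and $\theta\in(0,\pi/2)$, and put $s=\sin\theta$, $c=\cos\theta$, and $e=(1,0,\dots,0)$. The circular cone with axis $\mathbb Re$ and half-aperture $\theta$ is
$$\mathcal L_\theta:=\{z=(z_1,z_2)\in\mathbb R\times\mathbb R^{n-1}\mid c\|z\|\le z_1\}.$$
The choice $\theta=\pi/4$ gives the second-order cone. For a unit vector $w\in\mathbb R^{n-1}$, let
$$u^1(w):=s\,(s,-cw),\qquad u^2(w):=c\,(c,sw).$$
The spectral decomposition of [1] is $z=\lambda_1(z)u_z^1+\lambda_2(z)u_z^2$, where
$$\lambda_1(z):=z_1-\|z_2\|\cot\theta,\qquad \lambda_2(z):=z_1+\|z_2\|\tan\theta,\qquad u_z^i:=u^i(w).$$
Here $w=z_2/\|z_2\|$ if $z_2\neq0$, and $w$ is arbitrary if $z_2=0$. We call $(u_z^1,u_z^2)$ a *frame* of $z$. Given $f:\mathbb R\to\mathbb R$, define
$$F(z)=f^{\mathcal L_\theta}(z):=f(\lambda_1(z))u_z^1+f(\lambda_2(z))u_z^2. \tag{1}$$
On the axis this equals $f(z_1)e$, whichever frame is chosen.

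For the second-order cone, Chen, Chen, and Tseng [2] showed that $F$ inherits Lipschitz continuity, differentiability, and $\rho$-order semismoothness from $f$, and Chen [3] gave alternative proofs. Related theories cover Euclidean Jordan algebras [4] and spectral operators of matrices [5]. Chang, Yang, and Chen [6] treated general $\theta$. Zhou and Chen [7] then established the following, among other results:

- (a) a comparison of the orders of semismoothness of $f$ and $F$ for all $\rho>0$ [7, Theorem 9];
- (b) an exact formula for $\partial_BF$ when $f$ is locally Lipschitz [7, Theorem 13];
- (c) the equivalence, between $f$ and $F$, of Hölder continuity, Hadamard directional differentiability, positive homogeneity, and boundedness [7, Theorems 7 and 17–20].

Our main purpose is a simpler proof of (a), which is Theorem 5 below. We also prove (b) and (c). The proof of (a) in [7] takes derivative formulas from [6] and expands the Newton remainder one component at a time. The Lipschitz continuity it needs is obtained there by smoothing and eigenvalue estimates. Here the Lipschitz bound, the derivatives, and an exact expression for the remainder all follow from Lemma 1. Apart from calculus, we use only Lebesgue's theorem that a Lipschitz function on an interval is differentiable almost everywhere.

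Two known ideas lie behind Lemma 1. One is the Lagrange–Sylvester principle that a matrix function may be evaluated through a polynomial interpolating it on the spectrum [8, Chapter 1]. The other is the removal of a smooth part from a spectral operator, as in [5, equation (12)]. With only two spectral values, the part removed can be taken to be affine, so it needs no analysis. We apply the resulting identity at the base point to find derivatives, and at the *moving* point to find the remainder.

We close this section with the terminology, which agrees with [7]. Let $G:\mathbb R^m\to\mathbb R^m$, and let $D_G$ be the set of points where $G$ is Fréchet differentiable.

- (a) $G$ is *strictly continuous* at $x$ if it is Lipschitz near $x$. In that case $\partial_BG(x)$ is the set of limits of $\nabla G(x^k)$ with $x^k\to x$ in $D_G$, and $\partial G(x)$ is its convex hull.
- (b) $G$ is *directionally differentiable* at $x$ if $G'(x;h):=\lim_{t\downarrow0}[G(x+th)-G(x)]/t$ exists for every $h$. It is so *in the Hadamard sense* if also $[G(x+th')-G(x)]/t\to G'(x;h)$ as $t\downarrow0$ and $h'\to h$.
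- (c) For $\rho>0$, $G$ is *$\rho$-order semismooth* at $x$ if it is strictly continuous and directionally differentiable at $x$, and
$$G(x+h)-G(x)-Vh=O(\|h\|^{1+\rho})\quad\text{as }h\to0,\text{ uniformly in }V\in\partial G(x+h).$$
- (d) $G$ is *Hölder continuous* with exponent $\alpha\in(0,1]$ if $\|G(x)-G(y)\|\le H\|x-y\|^\alpha$ for some $H$ and all $x,y$.

All sums run over $i=1,2$.

## 2. Strict Continuity, Differentiability, and Hölder Continuity

This section derives the basic identity and its first consequences. We begin with three facts that can be read off the definitions. First, every frame satisfies
$$u^1+u^2=e,\qquad \langle u^1,u^2\rangle=0,\qquad \|u^1\|=s,\qquad \|u^2\|=c. \tag{2}$$
Second, for $t_1\le t_2$, the point $t_1u^1(w)+t_2u^2(w)=(s^2t_1+c^2t_2,\ sc(t_2-t_1)w)$ has spectral values $t_1,t_2$ and frame $(u^1(w),u^2(w))$. Thus
$$F\big(t_1u^1(w)+t_2u^2(w)\big)=f(t_1)u^1(w)+f(t_2)u^2(w)\qquad(t_1\le t_2). \tag{3}$$
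Third, each $\lambda_i$ is Lipschitz on $\mathbb R^n$. Off the axis, $\lambda_i(z)$ and $u_z^i$ are smooth in $z$, and $\nabla\lambda_i(z)=u_z^i/\|u_z^i\|^2$. Hence the orthogonal projection $P_z^i$ onto $\mathbb Ru_z^i$ satisfies
$$P_z^ih=\langle\nabla\lambda_i(z),h\rangle\,u_z^i\qquad(z_2\ne0). \tag{4}$$

For $z_2\neq 0$, denote the slope of the secant by
$$a(z):=\frac{f(\lambda_2(z))-f(\lambda_1(z))}{\lambda_2(z)-\lambda_1(z)}.$$
For $z_2=0$, put $a(z):=f'(z_1)$ if this derivative exists, and $a(z):=0$ otherwise.

**Lemma 1.** *Let $f:\mathbb R\to\mathbb R$ be arbitrary and let $y,z\in\mathbb R^n$. Put $a=a(z)$ and $g(t)=f(t)-at$. Then*
$$F(y)-F(z)=a(y-z)+\sum_i\big[g(\lambda_i(y))-g(\lambda_i(z))\big]u_y^i. \tag{5}$$

*Proof.* The function $g$ takes the same value $b$ at $\lambda_1(z)$ and $\lambda_2(z)$. By (2),
$$F(z)-az=be=b\,u_y^1+b\,u_y^2.$$
Subtract this from $F(y)-ay=\sum_i g(\lambda_i(y))u_y^i$. $\square$

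Only one frame occurs in (5), so we never have to control the rotation of frames near the axis. The next lemma collects first-order facts from [6, 7], with a proof based on (5).

**Lemma 2.** *Each of the following properties holds for $F$ at $z$ if and only if it holds for $f$ at both $\lambda_1(z)$ and $\lambda_2(z)$:*

- (a) *strict continuity;*
- (b) *directional differentiability;*
- (c) *differentiability.*

*In case* (b), *$F$ is directionally differentiable at $z$ in the Hadamard sense. In case* (c),
$$\nabla F(z)=a(z)I+\sum_i\big[f'(\lambda_i(z))-a(z)\big]P_z^i. \tag{6}$$

*Proof.* "$\Rightarrow$" Let $v=u_z^i$ if $z_2\ne0$, and $v=e$ if $z_2=0$. By (3), for small $|t|$,
$$F(z+tv)-F(z)=\big[f(\lambda_i(z)+t)-f(\lambda_i(z))\big]v.$$
All three properties survive restriction to a line, so they pass to $f$.

"$\Leftarrow$" (a) Let $L$ be a Lipschitz constant for $f$ near both $\lambda_i(z)$. The slopes $a(x)$ are bounded by some $M$ for $x$ near $z$. Indeed, $a(\cdot)$ is continuous near $z$ if $z_2\ne0$, and $|a(x)|\le L$ if $z_2=0$. For $x,y$ near $z$, Lemma 1 gives
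$$\|F(y)-F(x)\|\le M\|y-x\|+(L+M)\sum_i|\lambda_i(y)-\lambda_i(x)|.$$
Since the $\lambda_i$ are Lipschitz, $F$ is Lipschitz near $z$.

(b) Let $a$ and $g$ be as in Lemma 1, and put $\varphi_i(t)=g'(\lambda_i(z);t)$. Each $\varphi_i$ is linear on both half-lines, hence Lipschitz, and $g(\lambda_i(z)+t)-g(\lambda_i(z))=\varphi_i(t)+o(|t|)$. Therefore (5) gives
$$
\begin{aligned}
F(z+h)-F(z)&=ah+\sum_i\varphi_i\big(\lambda_i(z+h)-\lambda_i(z)\big)u_{z+h}^i+o(\|h\|)\\
&=ah+\Psi(h)+o(\|h\|),
\end{aligned}\tag{7}
$$
where
$$\Psi(h):=\begin{cases}\sum_i\varphi_i(\langle\nabla\lambda_i(z),h\rangle)\,u_z^i,& z_2\ne0,\\[2pt] \varphi_1^{\mathcal L_\theta}(h),& z_2=0.\end{cases}$$
The first case uses the smoothness of $\lambda_i$ and $u^i$ at $z$. In the second, $\varphi_1=\varphi_2$, $\lambda_i(z+h)-\lambda_i(z)=\lambda_i(h)$, and $u^i_{z+h}=u^i_h$.

The map $\Psi$ is positively homogeneous and continuous; for $z_2=0$, continuity follows from (a) applied to $\varphi_1$. Thus (7) shows that $ah+\Psi(h)$ is the Hadamard directional derivative.

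(c) Now $\varphi_i(t)=[f'(\lambda_i(z))-a(z)]t$, which vanishes if $z_2=0$. So $\Psi$ is linear, and (6) follows from (7) and (4). $\square$

The following result is [7, Theorem 7]; see [9] for the second-order cone. It is not needed in Section 3.

**Theorem 3.** *For $\alpha\in(0,1]$, $F$ is Hölder continuous with exponent $\alpha$ if and only if $f$ is.*

*Proof.* "$\Rightarrow$" Use $F(te)=f(t)e$.

"$\Leftarrow$" Let $H$ be a Hölder constant of $f$, let $\varepsilon=\|y-z\|>0$, and let $d=\lambda_2(z)-\lambda_1(z)$. The implied constants below depend only on $H$ and $\theta$.

*Case 1: $d\ge\varepsilon$.* Then $|a(z)|\le Hd^{\alpha-1}\le H\varepsilon^{\alpha-1}$. Since $\lambda_i(y)-\lambda_i(z)=O(\varepsilon)$, every term on the right of (5) is $O(\varepsilon^\alpha)$.

*Case 2: $d<\varepsilon$.* All spectral values of $y$ and $z$ lie within $O(\varepsilon)$ of $\tau=\lambda_1(z)$. For both $x=y$ and $x=z$,
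$$F(x)-f(\tau)e=\sum_i[f(\lambda_i(x))-f(\tau)]u_x^i=O(\varepsilon^\alpha).$$
Subtracting gives $F(y)-F(z)=O(\varepsilon^\alpha)$. $\square$

## 3. $\rho$-Order Semismoothness and the $B$-Subdifferential

Semismoothness can be tested at points of differentiability alone. This observation is due to Sun and Sun [10], and we include the argument.

**Lemma 4.** *Let $G$ be strictly continuous and directionally differentiable at $x$, and let $\rho>0$. Then $G$ is $\rho$-order semismooth at $x$ if and only if*
$$G(y)-G(x)-\nabla G(y)(y-x)=O(\|y-x\|^{1+\rho})\quad\text{as }y\to x\text{ in }D_G.$$

*Proof.* Necessity holds because $\nabla G(y)\in\partial G(y)$. Conversely, take an open ball about $x$ on which $G$ is Lipschitz and
$$\|G(y)-G(x)-V(y-x)\|\le C\|y-x\|^{1+\rho}$$
for $y\in D_G$ and $V=\nabla G(y)$. Taking limits extends this inequality to every $y$ in the ball and every $V\in\partial_BG(y)$. Its left side is convex in $V$, so it holds for every $V\in\partial G(y)$. $\square$

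We now come to the main theorem, [7, Theorem 9].

**Theorem 5.** *Let $f:\mathbb R\to\mathbb R$, let $F$ be given by* (1), *and let $z\in\mathbb R^n$ and $\rho>0$.*

- (a) *If $f$ is $\rho$-order semismooth at $\lambda_1(z)$ and $\lambda_2(z)$, then $F$ is $\min\{1,\rho\}$-order semismooth at $z$.*
- (b) *If $F$ is $\rho$-order semismooth at $z$, then $f$ is $\rho$-order semismooth at $\lambda_1(z)$ and $\lambda_2(z)$.*
- (c) *If $z_2=0$, then $F$ is $\rho$-order semismooth at $z$ if and only if $f$ is $\rho$-order semismooth at $z_1$.*

*Proof.* Under any of the hypotheses, Lemma 2 shows that $F$ at $z$ and $f$ at both $\lambda_i(z)$ are strictly continuous and directionally differentiable. It also shows that $y\in D_F$ exactly when both $\lambda_i(y)$ lie in $D_f$. For such $y$, write $h=y-z$ and $\delta_i=\lambda_i(y)-\lambda_i(z)$. By Lemma 4, we only need to compare the remainders
$$E:=F(y)-F(z)-\nabla F(y)h,\qquad r_i:=f(\lambda_i(y))-f(\lambda_i(z))-f'(\lambda_i(y))\delta_i.$$
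Lemma 1, with $y$ and $z$ interchanged, reads
$$F(y)-F(z)=a(y)h+\sum_i\big[f(\lambda_i(y))-f(\lambda_i(z))-a(y)\delta_i\big]u_z^i.$$
Subtracting $\nabla F(y)h$, as given by (6), we obtain the exact formula
$$E=\sum_i r_iu_z^i+\sum_i\big[f'(\lambda_i(y))-a(y)\big]\big(\delta_iu_z^i-P_y^ih\big). \tag{8}$$

The vectors $\delta_iu_z^i-P_y^ih$ do not depend on $f$. If $y$ and $z$ share a frame, then $h=\sum_i\delta_iu_z^i$ and these vectors vanish. In that case (2) gives
$$\|E\|^2=s^2r_1^2+c^2r_2^2,\qquad \|h\|^2=s^2\delta_1^2+c^2\delta_2^2. \tag{9}$$
If $z_2\ne0$, then $\delta_i=\langle\nabla\lambda_i(y),h\rangle+O(\|h\|^2)$ and $u_z^i=u_y^i+O(\|h\|)$, so by (4) these vectors are $O(\|h\|^2)$. Their coefficients in (8) are bounded near $z$, and hence
$$E=\sum_ir_iu_z^i+O(\|h\|^2). \tag{10}$$

(a) By hypothesis, $r_i=O(|\delta_i|^{1+\rho})=O(\|h\|^{1+\rho})$. If $z_2\ne0$, apply (10). If $z_2=0$, every frame of $y$ is a frame of $z$, and (9) gives the stronger bound $E=O(\|h\|^{1+\rho})$.

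(b) Let $\{i,j\}=\{1,2\}$, and let $t_i\in D_f$ be close to, but different from, $\lambda_i(z)$. Choose $t_j\in D_f$ with $|t_j-\lambda_j(z)|\le|t_i-\lambda_i(z)|$. For $z_2=0$ we take $t_j=t_i$, and for $z_2\ne0$ such a point exists by Lebesgue's theorem. Then $t_1\le t_2$, so $y=t_1u_z^1+t_2u_z^2$ has spectral values $t_1,t_2$, lies in $D_F$, and shares a frame with $z$. By (9), $\|h\|\le|\delta_i|$ and
$$\min\{s,c\}\,|r_i|\le\|E\|=O(\|h\|^{1+\rho})=O(|\delta_i|^{1+\rho}),$$
as required.

(c) Combine (b) with the stronger bound found in (a). $\square$

In particular, for $0<\rho\le1$ the equivalence in (c) holds at every $z$, with $f$ tested at both spectral values.

We turn to the $B$-subdifferential. Following [7], let $\Gamma(z)$ be the set of all limits of
$$\Big(f'(t_k),\ f'(t_k'),\ \frac{f(t_k')-f(t_k)}{t_k'-t_k}\Big), \tag{11}$$
where $t_k<t_k'$ lie in $D_f$, $t_k\to\lambda_1(z)$, and $t_k'\to\lambda_2(z)$. For a unit vector $w$ and $\xi=(\beta,\gamma,\varsigma)$, put
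$$J(w,\xi):=\beta\begin{bmatrix}s^2&-scw^T\\-scw&c^2ww^T\end{bmatrix}+\gamma\begin{bmatrix}c^2&scw^T\\scw&s^2ww^T\end{bmatrix}+\varsigma\begin{bmatrix}0&0\\0&I-ww^T\end{bmatrix}.$$
The three matrices are the orthogonal projections onto $\mathbb Ru^1(w)$, onto $\mathbb Ru^2(w)$, and onto the orthogonal complement of these two lines. Since $sc=1/(\tan\theta+\cot\theta)$, the next statement is [7, Theorem 13]. The limiting argument is that of [7], now resting on Lemma 2.

**Theorem 6.** *Suppose that $f$ is strictly continuous at $\lambda_1(z)$ and $\lambda_2(z)$.*

- (a) *If $z_2\ne0$, then $\partial_BF(z)=\{J(z_2/\|z_2\|,\xi)\mid\xi\in\Gamma(z)\}$.*
- (b) *If $z_2=0$, then $\partial_BF(z)=\{J(w,\xi)\mid\|w\|=1,\ \xi\in\Gamma(z)\}\cup\{\tau I\mid\tau\in\partial_Bf(z_1)\}$.*

*Proof.* By Lemma 2, a sequence $y^k\to z$ in $D_F$ has a subsequence of one of two kinds:

- (i) $y^k=t_ku^1(w_k)+t_k'u^2(w_k)$ with $t_k<t_k'$ in $D_f$. Then $\nabla F(y^k)=J(w_k,\xi_k)$, where $\xi_k$ is the triple (11).
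- (ii) $y^k=t_ke$ with $t_k\in D_f$, which requires $z_2=0$. Then $\nabla F(y^k)=f'(t_k)I$.

In (i), the pairs $(w_k,\xi_k)$ are bounded, and $w_k\to z_2/\|z_2\|$ if $z_2\ne0$. Passing to a convergent subsequence proves "$\subset$". Conversely, each listed matrix is the limit of the gradients along a sequence of kind (i) with $w_k$ constant, or along one of kind (ii). $\square$

## 4. Positive Homogeneity and Boundedness

For completeness we record [7, Theorems 19 and 20], which require only (2) and (3).

**Theorem 7.** *Let $z\in\mathbb R^n$ and $\alpha>0$.*

- (a) *$F(kz)=k^\alpha F(z)$ for all $k\ge0$ if and only if $f(k\lambda_i(z))=k^\alpha f(\lambda_i(z))$ for all $k\ge0$ and $i=1,2$.*
- (b) *$F$ is bounded if and only if $f$ is bounded.*

*Proof.* (a) By (3), $F(kz)-k^\alpha F(z)=\sum_i[f(k\lambda_i(z))-k^\alpha f(\lambda_i(z))]u_z^i$, and the two frame vectors are linearly independent.

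(b) Use $\|F(x)\|^2=s^2f(\lambda_1(x))^2+c^2f(\lambda_2(x))^2$ and $F(te)=f(t)e$. $\square$

## 5. Final Remarks

The full proof of Theorem 5 consists of Lemmas 1, 2, and 4 and formula (8). Testing $F$ at points with a common frame, for the converse implications, is a device already used in [7]. The simplification comes from (5) and (8), which hold both on and off the axis and serve both implications.

Off the axis, part (a) could also be obtained from the chain rule for semismooth maps [11] in the coordinates $(\lambda_1,\lambda_2,w)$. Those coordinates degenerate on the axis, however, and a smooth change of variables need not preserve orders greater than one. That route therefore needs further arguments for (b) and (c).

Formula (8) also locates the loss of order in Theorem 5(a): it comes from the second sum, which reflects the turning of the frame. For $n\ge3$ this loss cannot be avoided.

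*Example 8.* Let $n\ge3$, $f(t)=|t|$, and $z=(0,w_0)$ with $\|w_0\|=1$. Since $\lambda_1(z)<0<\lambda_2(z)$, the function $f$ is affine near both spectral values, so it is semismooth of every order there. Near $z$, the map $F$ is smooth and its first component is $(c^2-s^2)y_1+2sc\|y_2\|$. Take $y=(0,w)$ with $\|w\|=1$, $w\ne w_0$, and $w\to w_0$. The first component of $E$ is then
$$-2sc\,\langle w,w-w_0\rangle=-sc\,\|y-z\|^2.$$
Hence $F$ is not $\rho$-order semismooth at $z$ for any $\rho>1$.

## References

[1] J.-C. Zhou and J.-S. Chen, "Properties of circular cone and spectral factorization associated with circular cone," *Journal of Nonlinear and Convex Analysis*, vol. 14, no. 4, pp. 807–816, 2013.

[2] J.-S. Chen, X. Chen, and P. Tseng, "Analysis of nonsmooth vector-valued functions associated with second-order cones," *Mathematical Programming*, vol. 101, no. 1, pp. 95–117, 2004.

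[3] J.-S. Chen, "Alternative proofs for some results of vector-valued functions associated with second-order cone," *Journal of Nonlinear and Convex Analysis*, vol. 6, no. 2, pp. 297–325, 2005.

[4] D. F. Sun and J. Sun, "Löwner's operator and spectral functions in Euclidean Jordan algebras," *Mathematics of Operations Research*, vol. 33, no. 2, pp. 421–445, 2008.

[5] C. Ding, D. F. Sun, J. Sun, and K.-C. Toh, "Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian," arXiv:1810.09856, 2018.

[6] Y.-L. Chang, C.-Y. Yang, and J.-S. Chen, "Smooth and nonsmooth analyses of vector-valued functions associated with circular cones," *Nonlinear Analysis*, vol. 85, pp. 160–173, 2013.

[7] J. Zhou and J.-S. Chen, "The vector-valued functions associated with circular cones," *Abstract and Applied Analysis*, vol. 2014, Article ID 603542, 21 pages, 2014.

[8] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, PA, USA, 2008.

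[9] Y.-L. Chang and J.-S. Chen, "The Hölder continuity of vector-valued function associated with second-order cone," *Pacific Journal of Optimization*, vol. 8, no. 1, pp. 135–141, 2012.

[10] D. F. Sun and J. Sun, "Semismooth matrix-valued functions," *Mathematics of Operations Research*, vol. 27, no. 1, pp. 150–169, 2002.

[11] A. Fischer, "Solution of monotone complementarity problems with locally Lipschitzian functions," *Mathematical Programming*, vol. 76, no. 3, pp. 513–532, 1997.
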